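\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\begin{center}
{\bf\Large How much of a McCulloch-Pitts brain\\\rule{0pt}{20pt} must be hidden?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
{\small Chv\'atal, Goldsmith, and Yang proved that a McCulloch-Pitts dynamical system with all its neurons visible is easy to tell from a random function. We ask how many hidden neurons it takes to make the step-by-step activity of $m$ visible neurons pseudorandom. We show unconditionally that $m^{1-\varepsilon}$ are too few, for every positive constant $\varepsilon$, and that $m/(30\ln m)$ are too few against observers with quasi-polynomial time. Conversely, $m^{1+\varepsilon}$ are enough if one-way functions exist, and $O(m)$ are enough if there is a length-doubling pseudorandom generator of constant locality. The proof also yields explicit matrices with $m$ columns, polynomially many rows, and sign-rank at least $m^{1-\varepsilon}$.}
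\vspace{0.5cm}

An electrode array picks up only a part of the brain under study. When the record looks like noise, the disorder may come from the neurons that are being watched or from those that are not. Prompted by the irregularity of electroencephalograms, Chv\'atal and Goldsmith~\cite{CG} asked whether the model of McCulloch and Pitts~\cite{MP} can behave unpredictably. This note concerns the share of the model that has to stay out of sight for the rest to do so. We first recall the definitions.

Write $H(d)=1$ when $d\ge0$ and $H(d)=0$ when $d<0$. A {\em McCulloch-Pitts dynamical system\/} on $n$ neurons is a mapping $\Phi:\{0,1\}^n\to\{0,1\}^n$ whose coordinates are {\em linear threshold functions,\/}
\[
\textstyle \Phi(x)_i=H\left(\sum_{j=1}^n w_{ij}x_j-\theta_i\right),
\]
with arbitrary real $w_{ij}$ and $\theta_i$. Let $n=m+h$; call the first $m$ neurons {\em visible\/} and the other $h$ {\em hidden.\/} A {\em recording\/} of $\Phi$ is a sequence $(y^0,\ldots,y^T)$ that lists the states of the visible neurons along some trajectory $x,\Phi(x),\ldots,\Phi^T(x)$.

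Suppose that a randomized algorithm, running in time polynomial in $m$, selects a system with $m$ visible neurons together with its initial state. We call this ensemble {\em pseudorandom\/} if, for every polynomial $T(m)$, polynomial-size circuits have only negligible advantage in distinguishing $(y^0,\ldots,y^{T(m)})$ from a sequence of independent uniform $m$-bit vectors. The observer is told neither the weights nor the hidden states. (Our cryptographic assumptions, too, refer to adversaries that are polynomial-size circuits.)

The two extremes have been studied before. For $h=0$, Chv\'atal, Goldsmith, and Yang~\cite{CGY} distinguish $\Phi$ from a random function by checking whether its first coordinate splits the observed inputs into linearly separable sets. They go on to introduce the division into visible and hidden neurons, and they report a reviewer's argument that one-way functions come close to yielding pseudorandomness when $m=1$. Joshi et al.~\cite{J} find a similar contrast in learning a single iterated threshold function, which is easy when all intermediate bits are seen and cryptographically hard when only the last one is. Where between the extremes does the change occur? {\em How many hidden neurons do $m$ visible ones need?\/}

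The test of~\cite{CGY} gives no hint, since a single hidden neuron can destroy linear separability. Nor does the supply of randomness: if one-way functions exist, then $m^{0.01}$ hidden neurons can run a pseudorandom generator, and one might hope to spread its output over all the visible neurons. Our main result rules this out.

\begin{thm}\label{thm.main}
Consider inputs consisting of an even integer $k$ and a sequence $(y^0,\ldots,y^T)$ of $m$-bit vectors, where $m\ge32$, $8\le k\le m$, and $T\ge m^{k+2}$. A deterministic algorithm, running in time polynomial in the size of the input, labels each input {\tt brain} or {\tt noise} so that
\begin{itemize}
\item[{\rm (i)}] every recording of every McCulloch-Pitts dynamical system with $m$ visible neurons and at most $m^{1-2/k}/(4k)$ hidden neurons is labelled {\tt brain},
\item[{\rm (ii)}] a sequence of independent uniform $m$-bit vectors is labelled {\tt noise} with probability at least $1-e^{-m}$.
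\end{itemize}
\end{thm}

Taking for $k$ a constant greater than $2/\varepsilon$, we see that no ensemble with $h\le m^{1-\varepsilon}$ is pseudorandom. Taking $k=2\lceil\ln m\rceil$, we see that time $m^{O(\log m)}$ suffices to expose every system with $h\le m/(30\ln m)$. The next theorem, a pipelined version of the reviewer's argument in~\cite{CGY}, shows that the critical exponent is exactly $1$ provided that one-way functions exist.

\begin{thm}\label{thm.converse}
\ \begin{itemize}
\item[{\rm (i)}] If one-way functions exist, then for every positive $\varepsilon$ there is a pseudorandom ensemble with $h\le m^{1+\varepsilon}$ for all large $m$.
\item[{\rm (ii)}] Suppose that some pseudorandom generator $G:\{0,1\}^r\to\{0,1\}^{2r}$ is given by polynomial-time uniform circuits in which each output bit is connected to at most $d$ input bits, where $d$ is a constant. Then there is a pseudorandom ensemble with $h\le(2^{d+1}+1)m$.
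\end{itemize}
\end{thm}

Generators of the kind required in (ii) were constructed by Applebaum, Ishai, and Kushilevitz~\cite{AIK} from an assumption on the hardness of noisy sparse linear equations.

In proving Theorem~\ref{thm.main}, we write the bits $0,1$ as $-1,+1$. Fix a real $m\times m$ matrix $A$, a vector $c$ in $\mathbf{R}^m$, and a real matrix $B$ with $m$ rows and rank at most $h$. Call a pair $(x,y)$ of vectors in $\{-1,1\}^m$ a {\em step\/} if some real vector $z$ satisfies
\begin{equation}\label{step}
y_i\,(Ax+Bz+c)_i>0\qquad\text{for all }i=1,\ldots,m.
\end{equation}
Lowering the thresholds of a McCulloch-Pitts dynamical system slightly removes all ties without changing the system. Hence every system with at most $h$ hidden neurons has $A,B,c$ such that all pairs $(y^{t-1},y^t)$ in its recordings are steps: $z$ is the hidden state at time $t-1$.

Every real function $F$ on $\{-1,1\}^m\times\{-1,1\}^m$ is represented by a unique multilinear polynomial. Its constant term is the mean $\E F$ under the uniform distribution. We let $\lVert F\rVert$ denote the sum of the absolute values of its coefficients, so that $\lVert FF'\rVert\le\lVert F\rVert\,\lVert F'\rVert$. The proof rests on three lemmas. The first spreads the influence of the hidden neurons thinly, the second eliminates $z$, and the third separates the steps from the uniform distribution by a polynomial of low degree.

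\begin{lem}\label{lem.scale}
There are a nonempty subset $S$ of $\{1,\ldots,m\}$ and a diagonal matrix $D$ with positive diagonal that have the following property. If $B_S$ consists of the rows of $B$ indexed by $S$, then all diagonal entries of the orthogonal projection $P$ onto the column space of $DB_S$ are at most $2h/m$.
\end{lem}

\begin{lem}\label{lem.cert}
There are linear forms $p_1(y),\ldots,p_m(y)$, each with the sum of its squared coefficients at most $2h/m$, and a function $q(x,y)=\sum_{i=1}^m y_iv_i(x)$ with all $v_i$ affine, such that every step satisfies
\[
q(x,y)>0\quad\text{or}\quad\max_i\lvert p_i(y)\rvert\ge1.
\]
When $A=0$ and $c=0$, we may take $q=0$.
\end{lem}

\begin{lem}\label{lem.poly}
Let $m\ge32$, let $k$ be even and at least $8$, and let $h\le m^{1-2/k}/(4k)$. Then some polynomial $F(x,y)$ of degree at most $k$ satisfies $\E F\ge2$ and $\lVert F\rVert\le2m^{k/2}$, and yet $F(x,y)\le0$ for every step $(x,y)$.
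\end{lem}

The tools behind these lemmas are known. Lemma~\ref{lem.scale} is an approximate form of the radial isotropic position of Barthe~\cite{Bar} and Forster~\cite{For}, close to the reweighting theorem of~\cite{CLMMPS}; we include the usual determinant proof for completeness. The vector $y_S-Py_S$ in the proof of Lemma~\ref{lem.cert} is a least-squares dual certificate, a device familiar from sparse recovery~\cite{Fuc}. The treatment of $q$ in Lemma~\ref{lem.poly} is an instance of the fourth moment method~\cite{Ber}. What we add is the observation that the success of this certificate is governed by moments of low order, which can be checked with no knowledge of $A$, $B$, or $c$.

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.scale}. }
Let $\rk(J)$ denote the rank of the rows of $B$ indexed by $J$. Choose a nonempty $S$ that minimizes $\rho=\rk(S)/\lvert S\rvert$. Then $\rho\le h/m$ and
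\begin{equation}\label{dense}
\rk(J)\ge\rho\lvert J\rvert\qquad\text{for all }J\subseteq S.
\end{equation}
If $\rho=0$, then $P=0$ for every $D$, so assume that $\rho>0$. Discard all columns of $B_S$ except a basis of its column space; this changes neither $P$ nor the ranks in \eqref{dense}. Let $b_1,\ldots,b_N$ be the resulting rows, written as column vectors, and define
\[
\textstyle f(s)=\ln\det\left(\sum_{i=1}^N e^{s_i}b_ib_i^\top\right)-\rho\sum_{i=1}^N s_i\qquad(s\in\mathbf{R}^N).
\]
With $D_{ii}=e^{s_i/2}$, we have
\[
\textstyle \partial f/\partial s_i=e^{s_i}b_i^\top\left(\sum_j e^{s_j}b_jb_j^\top\right)^{-1}b_i-\rho=P_{ii}-\rho.
\]

We claim that $f$ is bounded from below. Given $s$, renumber the rows so that $s_1\ge\cdots\ge s_N$ and select a basis $\{b_i:i\in K\}$ greedily in this order. By \eqref{dense}, the numbers $\kappa_j=\lvert K\cap\{1,\ldots,j\}\rvert$ satisfy $\kappa_j\ge\rho j$; in addition, $\kappa_N=\rho N$. Therefore
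\[
\textstyle\sum_{i\in K}s_i-\rho\sum_{i=1}^N s_i=\sum_{j=1}^{N-1}(s_j-s_{j+1})(\kappa_j-\rho j)\ge0.
\]
By the Cauchy-Binet formula, the determinant in $f$ is at least $\Delta_K^2\exp(\sum_{i\in K}s_i)$, where $\Delta_K$ is the determinant of the selected basis. Thus $f(s)\ge\ln\Delta_K^2$. As there are only finitely many bases, the claim follows.

Consequently, $f(s)+\rho\sum_i\sqrt{1+s_i^2}$ attains its minimum. At a minimizer, $\lvert\partial f/\partial s_i\rvert\le\rho$ for all $i$, and so $P_{ii}\le2\rho\le2h/m$.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.cert}. }
Take $S,D,P$ from Lemma~\ref{lem.scale} and let the subscript $S$ denote restriction to $S$. Put $p_i(y)=(Py_S)_i$ for $i$ in $S$ and $p_i=0$ for all other $i$. Since $P$ is symmetric and idempotent, $\sum_jP_{ij}^2=P_{ii}\le2h/m$. Next, put
\[
q(x,y)=(y_S-Py_S)^\top D\,(Ax+c)_S.
\]
This function has the required form, and it vanishes when $A=0$ and $c=0$.

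Consider a step $(x,y)$ with $\lvert p_i(y)\rvert<1$ for all $i$ and a vector $z$ as in \eqref{step}. Since $y_S-Py_S$ is orthogonal to the columns of $DB_S$,
\[
q(x,y)=(y_S-Py_S)^\top D\,(Ax+Bz+c)_S=\sum_{i\in S}D_{ii}\,(y_i-p_i(y))\,(Ax+Bz+c)_i.
\]
Both $y_i-p_i(y)$ and $(Ax+Bz+c)_i$ are nonzero and have the sign of $y_i$. So every term of this nonempty sum is positive.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Lemma~\ref{lem.poly}. }
For independent uniform signs $\xi_j$ and every positive even $k$, Khintchine's inequality states that
\begin{equation}\label{khin}
\textstyle\E\left(\sum_j a_j\xi_j\right)^k\le1\cdot3\cdots(k-1)\,\left(\sum_j a_j^2\right)^{k/2}.
\end{equation}
By the inequality of the arithmetic and geometric means, $1\cdot3\cdots(k-1)\le(k/2)^{k/2}$. Take $p_i$ and $q$ from Lemma~\ref{lem.cert} and put $g=\sum_i p_i^k$. Then $g\ge0$ everywhere, every step has $q>0$ or $g\ge1$, and
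\begin{equation}\label{meang}
\E g\le m\,(kh/m)^{k/2}.
\end{equation}
The Cauchy-Schwarz inequality gives $\lVert p_i\rVert\le\sqrt{2h}$. Now the assumptions on $h$ and $k$ imply
\begin{equation}\label{gbounds}
\E g\le2^{-k}\le1/256,\qquad\lVert g\rVert\le m(2h)^{k/2}\le16^{-4}m^{k/2}.
\end{equation}

If $q$ vanishes identically, then $F=3-100g$ has all the required properties. Otherwise multiply $q$ by a positive number to make $\E q^2=\sum_i\E v_i^2=1$. Clearly $\E q=0$. An affine function of $x$, multiplied by an extra independent sign, is distributed as a linear form in independent signs, and so \eqref{khin} gives $\E v_i^4\le3(\E v_i^2)^2$. Applying \eqref{khin} to $y$ with $x$ fixed and then using Cauchy-Schwarz, we get
\[
\textstyle\E q^4\le3\sum_{i,j}\E(v_i^2v_j^2)\le3\left(\sum_i\sqrt{\E v_i^4}\right)^2\le9.
\]
Define
\[
\psi(s)=-s(s+4)(s-2)^2=12s^2-s^4-16s\qquad\text{and}\qquad F=\psi(q)-100g.
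\]
Outside the interval $[-4,0]$ we have $\psi(s)\le0$. Inside it, $12s^2-s^4\le36$ and $-16s\le64$, and so $\psi\le100$ everywhere. It follows that $F\le0$ wherever $q>0$ and also wherever $g\ge1$; in particular, $F\le0$ on every step.

The degree of $F$ is at most $\max(8,k)=k$, and $\E F\ge12-9-100/256>2$. Finally, $q$ has at most $m(m+1)$ coefficients and their squares sum to $1$, so $\lVert q\rVert\le m+1$. As $m\ge32$,
\[
\lVert\psi(q)\rVert\le(m+1)^4+12(m+1)^2+16(m+1)\le1.2\,m^4.
\]
Together with \eqref{gbounds}, this gives $\lVert F\rVert\le2m^{k/2}$.
\hfill$\Box$\medskip

\bigskip\noindent{\itshape Proof of Theorem~\ref{thm.main}. }
For all subsets $I,J$ of $\{1,\ldots,m\}$ with $1\le\lvert I\rvert+\lvert J\rvert\le k$, compute the serial correlation
\[
C(I,J)=\frac1T\sum_{t=1}^T\;\prod_{i\in I}y^{t-1}_i\prod_{j\in J}y^t_j.
\]
Answer {\tt brain} if some $\lvert C(I,J)\rvert$ is at least $m^{-k/2}$, and answer {\tt noise} otherwise. There are at most $(2m)^k\le T^2$ pairs $(I,J)$, so the running time is polynomial in the size of the input.

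For (i), choose $A,B,c$ that make all $(y^{t-1},y^t)$ steps and take $F$ from Lemma~\ref{lem.poly}. The average of each nonconstant monomial of $F$ over these $T$ steps is one of the numbers $C(I,J)$. Hence
\[
0\;\ge\;\frac1T\sum_{t=1}^TF(y^{t-1},y^t)\;\ge\;2-2m^{k/2}\max_{I,J}\lvert C(I,J)\rvert,
\]
and the answer is {\tt brain}.

For (ii), fix $I$ and $J$. If $J$ is nonempty, then the $t$-th summand of $C(I,J)$ is a uniform sign even when we condition on $y^0,\ldots,y^{t-1}$, which determine all earlier summands. If $J$ is empty, then the summands are uniform signs determined by distinct vectors. In either case they are independent, and Hoeffding's inequality~\cite{Hoe} bounds the probability of $\lvert C(I,J)\rvert\ge m^{-k/2}$ by $2\exp(-Tm^{-k}/2)\le2e^{-m^2/2}$. Since $k\le m$ and $m\ge32$, the answer is {\tt brain} with probability at most $2(2m)^me^{-m^2/2}\le e^{-m}$.
\hfill$\Box$\medskip

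\bigskip\noindent{\itshape Proof of Theorem~\ref{thm.converse}. }
We return to the bits $0,1$. Let a pseudorandom generator $G:\{0,1\}^r\to\{0,1\}^{r+r'}$ be computed by a circuit of threshold gates arranged in layers $1,\ldots,\ell$. Layer $1$ reads the input, every other layer reads only the layer before it, and layer $\ell$ consists of the $r+r'$ outputs. Make layer $1$ read the first $r$ gates of layer $\ell$ in place of the input, and declare the last $r'$ gates of layer $\ell$ visible. The result is a McCulloch-Pitts dynamical system with one neuron for each gate. To select its initial state, draw independent uniform seeds $\sigma_1,\ldots,\sigma_\ell$ and give layer $j$ the values that it takes in the circuit on input $\sigma_j$.

At each time $t=0,\ldots,\ell-1$, the last layer holds $G(\sigma_{\ell-t})$. Whenever its first $r$ neurons hold $\sigma$, the layer holds $G(\sigma)$ exactly $\ell$ time units later. The recording therefore interleaves $\ell$ independent streams, each obtained in the usual way by feeding $G$ a part of its own output.

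Polynomially many independent recordings of this kind, each of polynomial length, are jointly pseudorandom by the standard hybrid argument. Indeed, list the evaluations of $G$ that appear in the last layers in chronological order, and let the $j$-th hybrid replace the results of the first $j$ of them by fresh uniform strings. In this hybrid, the argument of the next evaluation is a uniform string that is neither visible nor used elsewhere. So a circuit distinguishing hybrid $j$ from hybrid $j+1$ yields a distinguisher for $G$ with the same advantage.

For (i), the theorem of H{\aa}stad, Impagliazzo, Levin, and Luby~\cite{HILL} turns a one-way function into a generator with $r'=r$. Conjunction, disjunction, negation, and identity are threshold functions, so $G$ has layered circuits with at most $r^a$ gates, for some constant $a$ and all $r\ge2$. Set $r=\lceil m^{\varepsilon/(2a)}\rceil$, take $m$ independently initialized copies of the system, and keep just one neuron of each copy visible. For large $m$, there are at most $mr^a\le m^{1+\varepsilon}$ neurons in all.

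For (ii), set $r=r'=m$ and write each of the $2m$ output bits as a disjunction of at most $2^d$ conjunctions of literals. This is a circuit with two layers. The hidden neurons are its at most $2^{d+1}m$ conjunctions and $m$ of its outputs.
\hfill$\Box$\medskip

The constant in (ii) is small for some concrete candidate generators. Suppose that a generator from $r=o(m)$ bits to $r+m$ bits is pseudorandom and that each of its outputs applies the predicate $s_1\oplus s_2\oplus s_3\oplus s_4s_5$ of~\cite{MST} to five input bits. With $\lambda=2(s_1+s_2+s_3)+s_4+s_5$, this predicate equals
\[
H\bigl(\lambda-4H(\lambda-4)-4H(\lambda-8)-2\bigr).
\]
The first layer then needs only a copy of the input and two gates for each output. This gives $h=2m+4r$, and so nearly a third of all neurons can be visible.

The proof of Theorem~\ref{thm.main} uses nothing about the hidden neurons beyond \eqref{step}. They may take real values, receive external input, and compute with unlimited power and true randomness. There may even be any number of them, as long as the matrix of their weights into the visible neurons has rank at most $m^{1-2/k}/(4k)$. In this generality, the bound $m/(30\ln m)$ is within a logarithmic factor of the truth with no cryptographic assumption. Cover~\cite{Cov} showed that if the rows of an $m\times h$ matrix $B$ are in general position, then the vectors $Bz$ realize exactly $2\sum_{i<h}\binom{m-1}{i}$ of the $2^m$ sign patterns. When $h\ge(1/2+\varepsilon)m$, these are all but an exponentially small fraction, so a random sequence of quasi-polynomial length consists of steps with overwhelming probability.

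The special case $A=0$, $c=0$ is of independent interest. The {\em sign-rank\/} of a matrix $M$ with entries $\pm1$ is the least rank of a real matrix $U$ such that $M_{ij}U_{ij}>0$ for all $i,j$. Forster~\cite{For} proved that the sign-rank of an $N\times m$ matrix is at least $\sqrt{Nm}$ divided by its largest singular value. That singular value is at least $\sqrt N$, so his bound never exceeds $\sqrt m$, however many rows there are; see~\cite{HHPTZ} for the other standard methods and their limitations. Lemma~\ref{lem.cert} gets past $\sqrt m$. Recall that $M$ is an {\em orthogonal array of strength $k$\/} if any $k$ entries of a uniformly chosen row are independent uniform signs.

\begin{thm}\label{thm.signrank}
For every positive even $k$, every orthogonal array of strength $k$ with $m\ge k$ columns has sign-rank at least $m^{1-2/k}/k$.
\end{thm}

\noindent{\itshape Proof. }
Let $U$ attain the sign-rank $h$, and put $B=U^\top$, $A=0$, $c=0$. If $y$ is a row of the array, then every $(x,y)$ is a step. Lemma~\ref{lem.cert} with $q=0$ shows that $g=\sum_ip_i^k$ is at least $1$ on every row. Since $g$ has degree at most $k$, its average over the rows equals $\E g$. Inequality \eqref{meang} holds for all $h$ and all positive even $k$, and so $1\le m(kh/m)^{k/2}$.
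\hfill$\Box$\medskip

For fixed even $k$, duals of BCH codes provide such arrays with $O(m^{k/2})$ rows~\cite{ABI}. So for every positive $\varepsilon$ and all large $m$, there are explicit matrices with $m$ columns, $m^{O(1/\varepsilon)}$ rows, and sign-rank at least $m^{1-\varepsilon}$. We know of no earlier bound of this kind. It does not improve on Forster's bound for square matrices.

The exponent in Theorem~\ref{thm.signrank} does have to depend on $k$. Take a Hadamard matrix of order $4$ and a sign vector $\tau$ such that neither $\tau$ nor $-\tau$ is one of its rows. Each row is the sign pattern of a vector orthogonal to $\tau$, so the matrix has sign-rank at most $3$. Its $j$-th Kronecker power, stacked on its own negative, is an orthogonal array of strength $3$ with $m=4^j$ columns and sign-rank at most $3^j<m^{0.8}$.

Assuming one-way functions, we have found the exponent of the number of hidden neurons that pseudorandomness requires, but we have not found its exact order of magnitude. Under the hypothesis of Theorem~\ref{thm.converse}(ii), that number lies between $m^{1-o(1)}$ and $O(m)$. Whether a pseudorandom McCulloch-Pitts brain must hide a constant fraction of its neurons remains open.

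\begin{thebibliography}{99}

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, {\em Journal of Algorithms\/} 7 (1986), 567--583.

\bibitem{AIK} B.~Applebaum, Y.~Ishai, and E.~Kushilevitz, On pseudorandom generators with linear stretch in NC$^0$, {\em Computational Complexity\/} 17 (2008), 38--69.

\bibitem{Bar} F.~Barthe, On a reverse form of the Brascamp-Lieb inequality, {\em Inventiones Mathematicae\/} 134 (1998), 335--361.

\bibitem{Ber} B.~Berger, The fourth moment method, {\em SIAM Journal on Computing\/} 26 (1997), 1188--1207.

\bibitem{CG} V.~Chv\'atal and M.~Goldsmith, Can brains generate random numbers?, arXiv:1208.6451 (2012).

\bibitem{CGY} V.~Chv\'atal, M.~Goldsmith, and N.~Yang, McCulloch-Pitts brains and pseudorandom functions, arXiv:1603.01573 (2016).

\bibitem{CLMMPS} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, Uniform sampling for matrix approximation, {\em Proceedings of ITCS\/} (2015), 181--190.

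\bibitem{Cov} T.~M.~Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, {\em IEEE Transactions on Electronic Computers\/} 14 (1965), 326--334.

\bibitem{For} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, {\em Journal of Computer and System Sciences\/} 65 (2002), 612--625.

\bibitem{Fuc} J.-J.~Fuchs, On sparse representations in arbitrary redundant bases, {\em IEEE Transactions on Information Theory\/} 50 (2004), 1341--1344.

\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A.~Levin, and M.~Luby, A pseudorandom generator from any one-way function, {\em SIAM Journal on Computing\/} 28 (1999), 1364--1396.

\bibitem{HHPTZ} H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao, Lower bound methods for sign-rank and their limitations, {\em Proceedings of APPROX/RANDOM\/} (2022).

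\bibitem{Hoe} W.~Hoeffding, Probability inequalities for sums of bounded random variables, {\em Journal of the American Statistical Association\/} 58 (1963), 13--30.

\bibitem{J} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro, A theory of learning with autoregressive chain of thought, {\em Proceedings of COLT\/} (2025).

\bibitem{MP} W.~S.~McCulloch and W.~Pitts, A logical calculus of the ideas immanent in nervous activity, {\em Bulletin of Mathematical Biophysics\/} 5 (1943), 115--133.

\bibitem{MST} E.~Mossel, A.~Shpilka, and L.~Trevisan, On $\varepsilon$-biased generators in NC$^0$, {\em Random Structures and Algorithms\/} 29 (2006), 56--81.

\end{thebibliography}

\end{document}
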